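# Sparse Gaussian Mixture Detection: Exact Limits of Vector Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scalar sparse Gaussian mixture can be detected down to the un-quantized boundary with a number of quantizer levels that grows arbitrarily slowly. We ask how many levels are needed when each of the $n$ samples is a $d$-dimensional vector and the signal direction is unknown. For $d=n^{o(1)}$ we determine the exact detection boundary over all $M$-level quantizers, and show that quantization costs nothing if and only if $d=o(\log(nM))$. If in addition $d\gg\log n$, then $o(\sqrt{d\log n})$ bits per sample are no better than one, while $R$ bits per coordinate raise the required signal energy by exactly the factor $1/(1-2^{-2R})$. This factor persists in polynomial dimension. One adaptive test attains all of these boundaries.**

***Index Terms*—Detection theory, sparse mixture, vector quantization, spherical codes, rearrangement**

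## I. Introduction

We study the detection of a signal that is present in a vanishing fraction of noisy samples, when each sample must be quantized before it reaches the detector. For scalar Gaussian samples, Ligo, Moustakides and Veeravalli [1] showed that a histogram with a slowly growing number of levels attains the un-quantized boundary of Ingster [2] and Donoho and Jin [3], without knowledge of the sparsity or the signal strength.

A scalar quantizer can be this coarse because the evidence is known to lie in the upper tail. A sensor that records a waveform or an array snapshot must instead quantize a vector, without knowing in which direction the signal points. This raises two questions:

1) How many levels are needed to retain the un-quantized boundary?
2) With fewer levels, what is the boundary, and which quantizer attains it?

The boundary of a sparse mixture problem is a constant in the signal strength, so bounds that hold only up to constants answer neither question. In Sec. III we compare every quantizer with one reference channel, which reports the norm of a sample and a random spherical cap containing its direction. We then simulate that channel with $M$ levels and compute its boundary. Sec. III-A reviews earlier work.

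## II. Problem Formulation

Let $3\le d\le n$, and let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. The samples are i.i.d., with

$$\begin{aligned}\mathsf H_{0,n}:&\ X_1,\dots,X_n\sim\mathcal N(0,I_d)\\ \mathsf H_{1,n}:&\ X_1,\dots,X_n\sim(1-\epsilon)\mathcal N(0,I_d)+\epsilon\,\mathcal N(\mu v,I_d).\end{aligned}\tag{1}$$

Here $\epsilon=n^{-\beta}$ with $\frac12<\beta<1$, $\mu>0$, and $v\in\mathbb S$ is unknown. We call $\mathcal N(0,I_d)$ the *noise* and $\mathcal N(\mu v,I_d)$ the *signal*.

For $M\ge2$, an *$M$-level scheme* consists of measurable quantizers $q_1,\dots,q_n:\mathbb R^d\to\{0,\dots,M-1\}$ and a test $\delta_n$ based on $q_1(X_1),\dots,q_n(X_n)$. The quantities $d$, $M$ and $\mu$ may depend on $n$. Let $\mathsf P_{\rm FA}(n)$ be the false alarm probability, and $\mathsf P_{\rm MD}(n)$ the supremum over $v$ of the miss probability. The problem is *detectable* if some sequence of schemes has $\mathsf P_{\rm FA}+\mathsf P_{\rm MD}\to0$. It is *undetectable* if every sequence has $\liminf(\mathsf P_{\rm FA}+\mathsf P_{\rm MD})\ge1$.

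Let $\mathcal C(u)$ be the cap of measure $1/M$ centered at $u$. The *cap channel* maps $X$ to $(\|X\|,U)$, where $U$ is uniform on $\mathcal C(X/\|X\|)$. Put $T=\langle U,v\rangle$. Under the noise, $U$ is uniform and independent of $\|X\|$, and given both, $X/\|X\|$ is uniform on $\mathcal C(U)$. The likelihood ratio of the output, signal against noise, is therefore $L=L(\|X\|,T)$, where

$$L(\rho,\langle u,v\rangle)=M\int_{\mathcal C(u)}e^{\rho\mu\langle\theta,v\rangle-\mu^2/2}\,d\sigma(\theta).\tag{2}$$

Let $p_0(\rho,t)$ and $p_\mu(\rho,t)$ be the probabilities of the quadrant $\{\|X\|>\rho,\ T>t\}$ under the noise and the signal. Our analysis rests on

$$\Gamma_n=\sup_{\rho,t}\frac{p_\mu(\rho,t)^2}{p_0(\rho,t)+d/n},\qquad\Theta_n=\frac{n\epsilon^2}{d}\,\Gamma_n.\tag{3}$$

We now define the test. Let $K=\lceil\log_2n\rceil$. For $0\le i,j\le K$, choose $\rho_i\ge0$ and $t_j\ge-1$ so that $\{\|X\|>\rho_i\}$ and $\{T>t_j\}$ have noise probabilities $2^{-i}$ and $2^{-j}$. A *design* assigns to sample $k$ an index $i_k\in\{0,\dots,K\}$ and a list of $M-1$ codewords in $\mathbb S$.

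If $\|X_k\|>\rho_{i_k}$ and some codeword lies in $\mathcal C(X_k/\|X_k\|)$, then $q_k$ reports the position of the first such codeword, which we call $U_k$. Otherwise it reports $0$. Let $\mathcal V$ be an $n^{-3}$-net of $\mathbb S$ with at most $(3n^3)^d$ points. For $v\in\mathcal V$, set

$$N_{i,j,v}=\#\{k:\ i_k=i,\ q_k(X_k)\ne0,\ \langle U_k,v\rangle>t_j\}.$$

With $\pi_n=\frac{1-(1-1/M)^{M-1}}{K+1}$, $m_{ij}=n\pi_n2^{-i-j}$ and $\nu=6d\log n$, the test is

$$\delta_n\triangleq\begin{cases}1&\exists\,i,j,v:\ N_{i,j,v}\ge m_{ij}+\sqrt{2m_{ij}\nu}+\nu\\0&\text{otherwise.}\end{cases}\tag{4}$$

Throughout, $\ell=\log n$, $x_+=\max(x,0)$, $Q$ is the standard Gaussian tail, and $\mathsf E_0$ is expectation under the noise. We write $D_n=M^{-2/d}$ for the Gaussian distortion-rate function at $\frac1d\log_2M$ bits per coordinate.

## III. Main Results

Our benchmark is the scalar un-quantized problem.

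**Theorem 1.** *([2], [3]) For scalar un-quantized samples with mean $\mu=\sqrt{2r\log n}$, the problem is detectable if $r>r_{\rm crit}(\beta)$ and undetectable if $r<r_{\rm crit}(\beta)$. Here $r_{\rm crit}(\beta)=\beta-\frac12$ for $\beta\le\frac34$, and $r_{\rm crit}(\beta)=(1-\sqrt{1-\beta})^2$ for $\beta\ge\frac34$.*

The inverse of $r_{\rm crit}$, extended to all $r\ge0$, is

$$\beta_{\rm crit}(r)=\tfrac12+\max_{u\ge0}\left\{\tfrac12\min(1,u^2)-(u-\sqrt r)^2\right\}.\tag{5}$$

The first lemma is the key step. It bounds the information retained by an arbitrary quantizer in terms of the cap channel at the *same* signal strength. Let $\psi(x)=x^2/(1+x)$.

**Lemma 1.** *Let $q$ be any $M$-level quantizer, and let $L_{q,v}$ be the likelihood ratio of $q(X)$, signal against noise. Then*

$$\int\mathsf E_0\,\psi(\epsilon L_{q,v})\,d\sigma(v)\le9\,\mathsf E_0\,\psi(\epsilon L).$$

The next two lemmas show that $\Theta_n$ controls both this information and the performance of (4).

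**Lemma 2.** *For an absolute constant $C$,*

$$n\,\mathsf E_0\,\psi(\epsilon L)\le n\epsilon^2+Cd\ell^3\big(\Theta_n+\sqrt{\Theta_n}\big).$$

**Lemma 3.** *There are designs, depending only on $(n,d,M)$, for which (4) satisfies $\mathsf P_{\rm FA}+\mathsf P_{\rm MD}\to0$ uniformly over all $\epsilon\le n^{-1/2}$ and $\mu\le n$ with $\Theta_n\ge\ell^5$.*

Proof: The three lemmas are proved in the Appendix. ∎

When $d$ is proportional to $\log n$, the boundary is a four-variable maximum. Fix $\lambda>0$ and $D\in[0,1]$. For $\xi\in\mathbb R$, $y>0$, $|w|<1$ and $s\ge0$, define

$$\begin{aligned}x&=\sqrt{\xi^2+y},\qquad t=\Big(\xi\sqrt{1-De^{-2s}}+w\sqrt{yDe^{-2s}}\Big)\Big/x,\\ H&=\tfrac12\Big[\big(\xi-\sqrt{2r/\lambda}\big)^2+y-1-\log y-\log(1-w^2)\Big]+s,\\ J(x,t)&=\tfrac12(x^2-1-\log x^2)\,\mathbb 1_{\{x>1\}}-\tfrac12\log(1-t_+^2),\end{aligned}$$

with $J=\infty$ for $t\ge1$. Let

$$\beta_{\lambda,D}(r)=\tfrac12+\max_{\xi,y,w,s}\left\{\tfrac12\min\big(1,\lambda J(x,t)\big)-\lambda H\right\}.\tag{6}$$

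**Theorem 2.** *Fix $r\ge0$ and define $\beta^*$ as follows.*

*1) (Low dimension) If $d=o(\log n)$ and $\mu^2=(2r+o(1))\log n$, let $\beta^*=\beta_{\rm crit}(r)$.*

*2) (Critical dimension) If $d/\log n\to\lambda\in(0,\infty)$, $D_n\to D$ and $\mu^2=(2r+o(1))\log n$, let $\beta^*=\beta_{\lambda,D}(r)$.*

*3) (High dimension) Suppose $d/\log n\to\infty$ and $d=n^{a+o(1)}$ with $0\le a<1$, where either $a=0$ or $\limsup D_n<1$. If*

$$(1-D_n)\,\mu^2+\frac{\mu^4}{2d}=(2r+o(1))\log n,\tag{7}$$

*let $\beta^*=(1-a)\,\beta_{\rm crit}\big(\frac r{1-a}\big)$.*

*In each case, the scheme of Lemma 3 has $\mathsf P_{\rm FA}+\mathsf P_{\rm MD}\to0$ if $\beta<\beta^*$, and the problem is undetectable if $\beta>\beta^*$.*

Proof: See the Appendix. ∎

The two terms in (7) are the signal-to-noise ratios carried by the quantized direction and by the norm. The converse bounds the average risk under a uniform $v$, uniformly over quantizers. It therefore also covers schemes with private or shared randomness.

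**Corollary 1.**

*1) Let $d=n^{o(1)}$ and $\mu=\sqrt{2r\log n}$. Every pair with $r>r_{\rm crit}(\beta)$ is detectable if and only if $d=o(\log(nM))$. If this condition fails, then for every $\beta$ some $r>r_{\rm crit}(\beta)$ is not detectable.*

*2) Let $\log n\ll d=n^{a+o(1)}$, $\beta<1-a$, $M=\lceil2^{Rd}\rceil$ with $R>0$ fixed, and $\mu=\sqrt{2r\log n}$. The boundary is*

$$r=\frac{(1-a)\,r_{\rm crit}\big(\beta/(1-a)\big)}{1-2^{-2R}}.$$

*3) Let $\log n\ll d=n^{o(1)}$ and $\log M/\sqrt{d\log n}\to b\in[0,\infty)$. The boundary is*

$$\mu^2=2\Big(\sqrt{b^2+r_{\rm crit}(\beta)}-b\Big)\sqrt{d\log n}.$$

Proof: See the Appendix. ∎

Thus the number of levels needed for the un-quantized boundary jumps from two, when $d=o(\log n)$, to more than any power of $n$, once $d$ is a fixed multiple of $\log n$. Part 3) with $b=0$ shows that $o(\sqrt{d\log n})$ bits give the same boundary as one bit.

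Our scheme uses different quantizers for different samples. Outside the critical dimension, a common quantizer and a histogram suffice, as in [1].

**Theorem 3.** *In cases 1) and 3) of Theorem 2, suppose $M>\lceil\log_2n\rceil$. Then the region $\beta<\beta^*$ is attained, without knowledge of $(\beta,\mu,v)$, by one deterministic quantizer applied to all samples and a test on the histogram of its outputs.*

Proof: See the Appendix. ∎

### A. Comparison to Related Work

The test (4) extends the union of one-bit count tests in [1]. For fixed $d$, case 1) is essentially known from [1] and the chi-squared mixtures treated in [3]. Our contributions are Lemma 1 and cases 2) and 3). For simple hypotheses, one bit per sample costs at most a logarithmic factor in sample size [4], so the losses found here come from the unknown direction.

Cai and Wu [5] and Kotekal [6] compute sparse mixture boundaries for given pairs of distributions. Our evaluation of $\Theta_n$ follows their large deviations viewpoint, but here the distributions are produced by a quantizer that must be optimized. Laurent, Marteau and Maugis-Rabusseau [7] study (1) without quantization, for bounded means in the dense regime.

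Quantized testing of a Gaussian mean of unknown direction is studied in [8]–[10], with the signal present in every sample. Szabó, Vuursteen and van Zanten [9] show that order $d$ bits give the un-quantized rate. They also find a regime in which extra bits do not improve on a one-bit norm test. Their thresholds hold up to constants.

Separate quantization of the norm and direction is classical [11], and Zhu and Lafferty [12] proved it asymptotically minimax for estimating a Gaussian mean. Kipnis and Reeves [13] show that a random spherical code behaves like a Gaussian channel of signal-to-noise ratio $2^{2R}-1$. This predicts the factor $1-2^{-2R}$ for that particular code. Theorem 2 establishes it for detection and proves that no other quantizer does better.

Lemma 1 uses the rearrangement inequality of Baernstein and Taylor [14], which was applied to other information-theoretic problems in [15], [16].

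## IV. Numerical Illustration

Table I evaluates Corollary 1, part 2). The entries are limits computed from the formula and are not simulation results. For every $a$, one bit per coordinate costs 1.25 dB of signal energy and two bits cost 0.28 dB.

*Table I: Critical $r$ at $\beta=0.6$, for $\log n\ll d=n^{a+o(1)}$.*

| | $R=1/4$ | $R=1/2$ | $R=1$ | $R=2$ | $R\to\infty$ |
|---|---|---|---|---|---|
| $a=0$ | 0.341 | 0.200 | 0.133 | 0.107 | 0.100 |
| $a=0.1$ | 0.512 | 0.300 | 0.200 | 0.160 | 0.150 |
| $a=0.3$ | 0.925 | 0.542 | 0.361 | 0.289 | 0.271 |

## V. Conclusions

We have found the exact boundary for vector-quantized sparse Gaussian mixtures at every rate when $d=n^{o(1)}$, and at rates bounded away from zero when $d=n^{a+o(1)}$ with $a<1$. Coarse quantization costs nothing only below logarithmic dimension.

Three problems remain. The test (4) searches exponentially many directions, and we do not know which boundaries can be attained in polynomial time. Theorem 2 does not cover polynomial dimension at vanishing rate. Finally, we have not determined whether a common quantizer suffices in the critical dimension.

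## Appendix

**Proof of Lemma 1:** The function $\psi$ is increasing and convex with $\psi(0)=0$, hence superadditive. It also satisfies $\psi(cx)\ge c^2\psi(x)$ for $0\le c\le1$.

Since $L_{q,v}=\mathsf E_0[e^{\mu\langle X,v\rangle-\mu^2/2}\mid q(X)]$, Jensen's inequality shows that also revealing $\|X\|$ can only increase the left side. Fix $\|X\|=\rho$. For $B\subset\mathbb S$ of measure $b>0$, put

$$F_B(v)=\int_Be^{\rho\mu\langle\theta,v\rangle-\mu^2/2}\,d\sigma(\theta),\qquad\Psi(B)=\int\psi(\epsilon F_B/b)\,d\sigma.$$

By (2), $G=\Psi(\mathcal C(u))$ equals $\mathsf E_0[\psi(\epsilon L)\mid\|X\|=\rho]$. It suffices to prove

$$b\,\Psi(B)\le(b+8/M)\,G,$$

since we can then sum over the $M$ cells at radius $\rho$ and average over $\rho$.

*Case $b=1/M$.* By [14, Theorem 2], for bounded nondecreasing $\phi$, the integral $\int_B\int_{B'}\phi(\langle\theta,v\rangle)\,d\sigma\,d\sigma$ does not decrease when $B$ and $B'$ are replaced by concentric caps of the same measures. Taking $B'=\{F_B>c\}$ gives

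$$\int(F_B-c)_+\,d\sigma\le\int(F_{\mathcal C(u)}-c)_+\,d\sigma\quad\text{for all }c\ge0.$$

As $\psi(x)=\int_0^\infty(x-c)_+\psi''(c)\,dc$, we obtain $\Psi(B)\le G$.

*Case $b>1/M$.* Identify the atomless measure space $B$ with a circle, and let $B'$ be a uniformly placed arc of measure $1/M$. The mean of $MF_{B'}$ is $F_B/b$. Jensen's inequality and the first case give $\Psi(B)\le G$.

*Case $b<1/M$.* Let $k=\lfloor1/(Mb)\rfloor\ge1/(2Mb)$, and let $O_1,\dots,O_k$ be independent uniform rotations. The sets $B_i=O_iB\setminus\bigcup_{j\ne i}O_jB$ are disjoint, and their union can be enlarged to have measure $1/M$. The first case and superadditivity give

$$G\ge\sum_{i=1}^k\int\psi(\epsilon MF_{B_i})\,d\sigma.$$

Given $O_i$, each point of $O_iB$ belongs to $B_i$ with probability $(1-b)^{k-1}\ge1-1/M\ge\frac12$. Taking expectations and applying Jensen's inequality conditionally on $O_i$,

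$$G\ge k\int\psi(\epsilon MF_B/2)\,d\sigma\ge k\Big(\frac{Mb}2\Big)^2\Psi(B)\ge\frac{Mb}8\,\Psi(B).\qquad∎$$

**Proof of Lemma 2:** First, $L(\rho,t)$ is nondecreasing in $t$. Indeed, let $\langle u,v\rangle\ge\langle u',v\rangle$. The reflection exchanging $u$ and $u'$ maps $\mathcal C(u')\setminus\mathcal C(u)$ onto $\mathcal C(u)\setminus\mathcal C(u')$. It moves each such point $\theta$ by a positive multiple of $u-u'$, so it does not decrease $\langle\theta,v\rangle$.

Also, $L$ is convex in $\rho$ and $L(0,t)<1$. Hence for $c\ge1$ the set $\mathcal E=\{L>c\}$ is increasing in both coordinates. Let $p(c)$ be its signal probability. Its noise probability is at most $p(c)/c$.

For $1\le i\le K$ let $t_i'=\inf\{t:(\rho_i,t)\in\mathcal E\}$, with $\inf\emptyset=1$. Up to a null set, $\mathcal E$ is covered by the quadrants with corners $(\rho_{i-1},t_i')$ and $(\rho_K,-1)$. These satisfy

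$$p_0(\rho_{i-1},t_i')=2p_0(\rho_i,t_i')\le2p(c)/c,\qquad p_0(\rho_K,-1)\le1/n.$$

By (3), $p(c)^2\le2(K+1)^2\,\Gamma_n\,(p(c)/c+d/n)$. Therefore

$$p(c)\le C\ell^2\,\Gamma_n/c+C\ell\sqrt{\Gamma_nd/n}.$$

For $c\le1/\epsilon$ this gives $n\epsilon^2c\,p(c)\le Cd\ell^2(\Theta_n+\sqrt{\Theta_n})$. Finally,

$$\mathsf E_0\psi(\epsilon L)\le\epsilon\,\mathsf E_0[L\min(1,\epsilon L)]\le\epsilon^2+2\epsilon^2\sum_cc\,p(c),$$

where $c$ runs over the $O(\ell)$ powers of two in $[1,1/\epsilon]$. ∎

**Proof of Lemma 3:** Draw all indices and codewords independently and uniformly. Given $X_k$, some codeword lies in $\mathcal C(X_k/\|X_k\|)$ with probability $1-(1-1/M)^{M-1}\ge\frac12$, and the first such codeword is uniform on that cap.

Averaged over the design, $N_{i,j,v}$ is therefore binomial. Its mean is $m_{ij}$ under the null. Under the alternative with direction $v$ its mean is $m_{ij}+\Delta$, where $\Delta=n\pi_n\epsilon(p_\mu-p_0)$, evaluated at $(\rho_i,t_j)$. A binomial variable $N$ of mean $m$ obeys the Bernstein and Chernoff bounds

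$$\mathsf P(N\ge m+\sqrt{2m\nu}+\nu)\le e^{-\nu},\qquad\mathsf P(N\le m-\sqrt{2m\nu})\le e^{-\nu}.\tag{8}$$

So the averaged false alarm probability is at most $(K+1)^2|\mathcal V|e^{-\nu}$.

Let $(\epsilon,\mu)$ satisfy the hypotheses and let $v\in\mathcal V$. Rounding a corner down to the grid $\{(\rho_i,t_j)\}$ does not decrease $p_\mu$, and it raises $p_0$ to at most $4p_0+1/n$. Hence some grid corner has

$$(n\epsilon p_\mu)^2\ge\tfrac14\Theta_n\,d\,(np_0+d).$$

Since $n\epsilon^2\le1$, this implies $p_\mu\ge2p_0$ for large $n$. Using $\pi_n\ge1/(2K+2)$ and $\Theta_n\ge\ell^5$, we get

$$\Delta^2\ge\tfrac1{16}\Theta_n\big(\pi_nd\,m_{ij}+\pi_n^2d^2\big)\ge c\,\ell\,(m_{ij}\nu+\nu^2)$$

for an absolute $c>0$. By (8), the averaged miss probability is at most $e^{-\nu}$ for large $n$.

Tile $(0,1]\times(0,n]$ by squares of side $n^{-2}$, and choose one admissible pair $(\epsilon,\mu)$ from each square that contains one. Add the false alarm probability to the miss probabilities for these pairs and all $v\in\mathcal V$. The total has mean at most $2n^5(3n^3)^dn^{-6d}\le54n^{-4}$. Fix a design that does at least this well.

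Every admissible alternative is within total variation $n(|\epsilon-\epsilon'|+\|\mu v-\mu'v'\|)\le3/n$ of a chosen one. This proves the uniform bound. ∎

**Proof of Theorem 2:** Put $a=0$ in cases 1) and 2).

*Step 1: Evaluation of $\Theta_n$.* We show that

$$\Gamma_n=n^{2\beta^*-1+a+o(1)},\quad\text{and hence}\quad\Theta_n=n^{2(\beta^*-\beta)+o(1)}.\tag{9}$$

With Lemma 3, this proves the assertion for $\beta<\beta^*$.

In case 1), the Neyman–Pearson lemma gives $p_\mu\le Q(\gamma-\mu)$ whenever $p_0=Q(\gamma)$. Gaussian tail bounds and (5) then give the upper bound in (9). For the lower bound take $\rho=u\sqrt{2\ell}$ and $t=-1$. Since $d=o(\ell)$, the chi-squared Chernoff bound gives $p_0\le n^{-u^2+o(1)}$. Also $p_\mu\ge Q(\rho-\mu)\ge n^{-(u-\sqrt r)^2+o(1)}$.

For the other cases we use the following observation. Let $Y=(Y_1,Y_2)$ be a coordinatewise strictly increasing transform of $(\|X\|,T)$. Suppose that under the signal $Y$ obeys a large deviation principle (LDP) with speed $\ell$ and good rate function $I$. Suppose also that each fixed quadrant $\{Y>z\}$ has $p_0+d/n=n^{-j(z)+o(1)}$, with $j$ continuous. Then

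$$\frac{\log\Gamma_n}{\ell}\to\max_z\{j(z)-2I(z)\}.\tag{10}$$

For the lower bound, use the corner $z-(\eta,\eta)$ and let $\eta\downarrow0$. For the upper bound, take nearly optimal corners that converge, along a subsequence, to $z_\infty\in[-\infty,\infty]^2$. Their signal probabilities are not superpolynomially small, because $\Gamma_n\ge\frac12$. By goodness of $I$, these probabilities are at most $n^{-I(z)+o(1)}$ for some finite $z\ge z_\infty$. The quadrants eventually contain $\{Y>z+(\eta,\eta)\}$, which bounds the denominator in (3) from below. Letting $\eta\downarrow0$ proves (10).

Under the signal, write $\|X\|^2=(\mu+Z)^2+\chi^2_{d-1}$, where $\mu+Z=\langle X,v\rangle$. Put $\kappa=(\mu+Z)/\|X\|$ and $A=\langle U,X/\|X\|\rangle\ge0$. Then

$$T=A\kappa+W\sqrt{(1-A^2)(1-\kappa^2)},\tag{11}$$

where $W$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The variables $Z,\chi^2_{d-1},W,A$ are independent.

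Let $h(c)=\sigma\{\theta_1\ge c\}$. Since $Mh(A)$ is uniform on $[0,1]$, the variable $S=-\frac1d\log(Mh(A))$ is exponential with rate $d$. The standard cap estimate $\frac1{2d}\le h(c)(1-c^2)^{-(d-1)/2}\le1$, valid for $0\le c<1$, gives uniformly

$$1-A^2=D_ne^{-2S}+O\big(\tfrac{\log d}d\big).\tag{12}$$

In case 2), the vector $\big(\frac{\mu+Z}{\sqrt d},\frac{\chi^2_{d-1}}d,W,S\big)$ obeys an LDP with speed $\ell$ and good rate $\lambda H(\xi,y,w,s)$, as its explicit density shows. Take $Y=(\|X\|/\sqrt d,\,T)$. By (11) and (12), $Y$ is within a uniform $o(1)$ of the image $(x,t)$ of this vector. Contraction and exponential equivalence [17, Sec. 4.2] give an LDP for $Y$, whose rate is the minimum of $\lambda H$ over preimages. Under the noise the coordinates of $Y$ are independent, and chi-squared and cap tails give $j=\min(1,\lambda J)$. Now (10) and (6) yield (9).

In case 3), put $\alpha=\sqrt{1-D_n}$. By (7), $\mu^2=O(\sqrt{d\ell})=o(d)$ and $\alpha\mu=O(\sqrt\ell)$. Passing to subsequences, assume that $\alpha$ converges and that

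$$\Big(\frac{\mu^2}{2\sqrt{d\ell}},\ \frac{\alpha\mu}{\sqrt{2\ell}}\Big)\to m=(m_1,m_2),\qquad\|m\|^2=r.$$

Take $Y_1=(\|X\|^2-d)/(2\sqrt{d\ell})$ and $Y_2=T\sqrt{d/(2\ell)}$. Because $\ell=o(d)$, the independent variables

$$G_1=\frac{\chi^2_{d-1}-d}{2\sqrt{d\ell}},\qquad G_2=\frac Z{\sqrt{2\ell}},\qquad G_3=W\sqrt{\frac d{2\ell}}$$

are in the moderate deviation range. Each obeys an LDP with speed $\ell$ and rate $g\mapsto g^2$.

Fix $B\ge1$. Outside an event of probability at most $n^{-B+o(1)}$, we have $\max_i|G_i|\le B$ and $S\le B\ell/d$. There, $\|X\|^2=(1+o(1))d$ and $\kappa=o(1)$. Moreover, (12) gives $A^2=\alpha^2+O(\ell/d)$, so $\mu|A-\alpha|=O(\mu\sqrt{\ell/d})=o(\sqrt\ell)$. By (11),

$$Y=m+\big(G_1,\ \alpha G_2+\sqrt{1-\alpha^2}\,G_3\big)+o(1).$$

As $B$ is arbitrary, exponential equivalence gives $I(z)=\|z-m\|^2$. The same argument with $\mu=0$ gives $j(z)=\min(\|z_+\|^2,1-a)$. Since $m\ge0$, the maximum in (10) equals

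$$\max_{u\ge0}\big\{\min(u^2,1-a)-2(u-\sqrt r)^2\big\}=2\beta^*-1+a.$$

This completes the proof of (9).

*Step 2: Converse for $a=0$.* Let $\beta>\beta^*$ and fix any quantizers. Write $L_{k,v}=L_{q_k,v}$. Lemmas 1 and 2, together with (9), give an $\eta>0$ such that, for any $a$ and large $n$,

$$\int\sum_{k=1}^n\mathsf E_0\psi(\epsilon L_{k,v})\,d\sigma(v)\le d\,n^{-\eta}.\tag{13}$$

Let $\mathsf P_0$ and $\mathsf P_v$ be the laws of the outputs under the two hypotheses. Their likelihood ratio is $\Lambda_v=\prod_k(1+z_k)$, where $z_k=\epsilon(L_{k,v}-1)\ge-\epsilon$ has null mean zero. Since $z-\log(1+z)\le z^2/(1+z)$, for large $n$

$$\mathrm{KL}(\mathsf P_0\|\mathsf P_v)=\sum_k\mathsf E_0[z_k-\log(1+z_k)]\le\sum_k\mathsf E_0\psi(\epsilon L_{k,v})+2n\epsilon^2.$$

If $a=0$, the average over $v$ tends to zero by (13). Pinsker's inequality then gives undetectability.

*Step 3: Converse for $a>0$.* Here $\mu^2=O(\ell)$, because $\limsup D_n<1$. Conditional Jensen's inequality gives

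$$\mathsf E_0L_{k,v}^p\le e^{p(p-1)\mu^2/2},\qquad p\ge1.\tag{14}$$

We first show that $\log\Lambda_v$ is typically at most $o(d)$. We have

$$\mathrm{KL}(\mathsf P_v\|\mathsf P_0)\le\sum_k\mathsf E_0[z_k\log(1+z_k)].$$

The integrand is at most $2\epsilon^2$ when $z_k<0$. When $z_k\ge0$, it is at most both $\psi(z_k)(1+\log(1+z_k))$ and $z_k^2$. Use the first of these bounds on $\{L_{k,v}\le n^B\}$ and the second on its complement. For a large constant $B$, (14) gives $\mathsf E_0[L_{k,v}^2;\,L_{k,v}>n^B]\le n^{-B}e^{3\mu^2}\le n^{-2}$.

Thus (13) implies $\int\mathrm{KL}(\mathsf P_v\|\mathsf P_0)\,d\sigma=o(d)$. The negative part of $\log\Lambda_v$ has $\mathsf P_v$-mean at most $1$, so Markov's inequality gives

$$\int\mathsf P_v(\log\Lambda_v>cd)\,d\sigma(v)\to0\quad\text{for every fixed }c>0.\tag{15}$$

Next we control the overlap $F(v,v')=\frac1n\sum_k\mathsf E_0[L_{k,v}L_{k,v'}]$. Fix $v$. Let $g=\frac1n\sum_kL_{k,v}$, viewed as a function of a single point of $\mathbb R^d$. By convexity, $g$ also satisfies (14). Then $F(v,v')=f(\mu v')$, where $f(m)=\mathsf E_0\,g(X+m)$.

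For $\|m\|\le\mu$, Cauchy–Schwarz and (14) give $\mathsf E_0\,g(X+m)^2\le e^{4\mu^2}$. For a unit vector $u$ we have $\partial_uf(m)=\mathsf E_0[g(X+m)\langle X,u\rangle]$. Split this expectation at $|\langle X,u\rangle|=B\sqrt\ell$, and apply Cauchy–Schwarz to the tail. For a large constant $B$,

$$|\partial_uf(m)|\le B\sqrt\ell\,(1+f(m)).$$

Hence $v'\mapsto\log(1+F(v,v'))$ is $O(\ell)$-Lipschitz on $\mathbb S$.

The mean of $F(v,\cdot)$ is $\mathsf E_0[g\bar L]$, where

$$\bar L(x)=\int e^{\mu\langle x,v'\rangle-\mu^2/2}\,d\sigma(v')\le e^{\mu^2(\|x\|^2-d)/(2d)}.$$

For fixed $p'>1$ we have $\mathsf E_0\bar L^{p'}\le e^{-p'\mu^2/2}(1-p'\mu^2/d)^{-d/2}\to1$. Hölder's inequality and (14), with $p$ arbitrarily close to $1$, show that the mean is at most $n^{o(1)}$. The median of $\log(1+F(v,\cdot))$ is therefore $o(\ell)$.

By Lévy's inequality [18], a $1$-Lipschitz function on $\mathbb S$ exceeds its median by $s$ with probability at most $e^{-(d-2)s^2/2}$. So for some constant $c>0$, uniformly in $v$,

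$$\sigma\{v':F(v,v')>n^{\beta-1/2}\}\le e^{-2cd}.\tag{16}$$

With this $c$, let $\tilde\Lambda_v=\Lambda_v\mathbb 1_{\{\Lambda_v\le e^{cd}\}}$ and $\tilde\Lambda=\int\tilde\Lambda_v\,d\sigma(v)$. By (15), $\mathsf E_0\tilde\Lambda\to1$. The expectation $\mathsf E_0[\tilde\Lambda_v\tilde\Lambda_{v'}]$ is at most $e^{cd}$. It is also at most

$$\mathsf E_0[\Lambda_v\Lambda_{v'}]=\prod_k\Big(1+\epsilon^2\big(\mathsf E_0[L_{k,v}L_{k,v'}]-1\big)\Big)\le e^{n\epsilon^2F(v,v')}.$$

By (16), $\mathsf E_0\tilde\Lambda^2\le\exp(n^{1/2-\beta})+e^{-cd}\to1$. Hence $\tilde\Lambda\to1$ in $L^2(\mathsf P_0)$, and so $\int\Lambda_v\,d\sigma\to1$ in $L^1(\mathsf P_0)$. The problem is undetectable. ∎

**Proof of Corollary 1:** Parts 2) and 3) follow by substitution in (7). In part 3), use $1-D_n\sim2\log M/d$.

For part 1), we claim that for $0<r<1$,

$$\beta_{\lambda,D}(r)\le\beta_{\rm crit}(r),\quad\text{with equality if and only if }D=0.$$

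Put $u=\xi\sqrt{\lambda/2}$ and write $\lambda H=(u-\sqrt r)^2+H'$, where $H'\ge0$. The LDP lower bound in case 2), with $\mu=0$, gives $\lambda J(x,t)\le u^2+H'$. So the objective in (6) is at most

$$\tfrac12\min(1,u^2)-(u-\sqrt r)^2-\tfrac12H'.$$

This proves the inequality. Equality requires $H'=0$ and $u=\min(1,2\sqrt r)$. When $H'=0$ we have $y=1$ and $w=s=0$, and for $\xi>0$ direct substitution gives

$$\lambda J=u^2-\tfrac\lambda2\log(1+D\xi^2).$$

The maximum in (6) is attained, so the claim follows. For $D=0$, the same substitution gives equality for every $r>0$. Also, $\beta_{\lambda,D}$ is continuous in $r$, because maximizers satisfy $(u-\sqrt r)^2\le\frac12$.

Theorem 2 applies along subsequences. If $d=o(\log(nM))$, every subsequence has a further one that is in case 1), or in case 2) or 3) with $D_n\to0$. Each has $\beta^*=\beta_{\rm crit}(r)$.

Otherwise, some subsequence has $d/\ell\to\lambda\in(0,\infty]$ and $D_n\to D>0$. Its boundary is $\beta_{\lambda,D}(r)$ if $\lambda<\infty$, and $\beta_{\rm crit}((1-D)r)$ if $\lambda=\infty$. Both are below $\beta$ when $r$ slightly exceeds $r_{\rm crit}(\beta)$. ∎

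**Proof of Theorem 3:** In case 1), the exponent (9) is attained by quadrants with $t=-1$. The same holds in case 3) when $M<n^2$, since then $(1-D_n)\mu^2=o(\ell)$ and $m_2=0$. Quantize $\|X\|$ at $\rho_1,\dots,\rho_K$. Apply (4) to the counts $\#\{k:\|X_k\|>\rho_i\}$, with $j=0$ and $\pi_n=1$. The bounds (8) give vanishing errors as in Lemma 3.

In case 3) with $M\ge n^2$, take the scheme of Lemma 3 for $n'=\lfloor n/(2\ell)\rfloor$ samples and $\lfloor M/n\rfloor$ levels. This changes $D_n$ by $O(\ell/d)$ and (7) by $o(\ell)$, so the exponent in (9) is unchanged.

Consider the randomized quantizer $X\mapsto(k,q_k(X))$, with $k$ uniform on $\{1,\dots,n'\}$. It has at most $M$ levels. With probability at least $1-1/n$, every $k$ occurs among the $n$ outputs, and the first occurrences reproduce the scheme.

For finitely many atomless input laws, every randomized finite-valued map has a deterministic counterpart with the same output laws [19]. Apply this to the noise and to the finitely many signals chosen in the proof of Lemma 3. Every other admissible alternative is within total variation $3n/n'^2\to0$ of a chosen one.

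The outputs are now i.i.d., so their histogram is sufficient. Rounding the conditional expectation of the test given the histogram at most doubles each error probability. ∎
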